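\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{lmodern}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\avec}[1]{\boldsymbol{#1}}
\newcommand{\q}{{\boldsymbol{q}}}
\newcommand{\omq}{{\boldsymbol{Q}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\twords}{\boldsymbol{W}_{\!\T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sdep}{\mathsf{sd}}
\newcommand{\OMQ}{\mathsf{OMQ}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\LOGCFL}{\ensuremath{\mathsf{LOGCFL}}}
\newcommand{\LNL}{\ensuremath{\mathsf{L}^{\mathsf{NL}}}}
\newcommand{\LCFL}{\ensuremath{\mathsf{L}^{\mathsf{LOGCFL}}}}
\newcommand{\OWLQL}{\textsl{OWL\,2\,QL}}

\begin{document}

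\title{A Simpler Construction of Optimal Datalog Rewritings\\ for Three Classes of OWL\,2\,QL Ontology-Mediated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bienvenu, Kikot, Kontchakov, Podolskii, Ryzhikov and Zakharyaschev proved that three classes of \OWLQL{} ontology-mediated queries have nonrecursive datalog rewritings that can be built and evaluated with optimal combined complexity. The complexity is \LOGCFL{} for bounded ontology depth and bounded query treewidth, \NL{} for bounded depth and tree-shaped queries with boundedly many leaves, and \LOGCFL{} for such queries and arbitrary depth. We give a short proof that obtains all three results from one construction. We write a program for the query alone, and then run it on a small substitute for the canonical model by moving the labels of nulls into predicate names. The same construction shows that an \NL{} oracle suffices to build the rewritings for the first class, and that the rewritings for the third class can be made linear.
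\end{abstract}

\section{Introduction}

In ontology-based data access~\cite{PLCD08}, a conjunctive query (CQ) $\q$ is answered over data enriched by an ontology $\T$. The pair $(\T,\q)$ is called an ontology-mediated query (OMQ). The usual way of answering it is to compute a \emph{rewriting}: a database query that returns the certain answers when run on the data alone. For \OWLQL{} ontologies, rewritings always exist~\cite{CDLLR07}, but OMQ answering is \textsf{NP}-complete for combined complexity. It becomes tractable in the following classes, for fixed $d$, $t$ and $\ell$~\cite{BKP15,JACM18}:
\begin{description}
\item[$\OMQ(d,t,\infty)$:] $\T$ has depth $\le d$ and $\q$ has treewidth $\le t$ (\LOGCFL-complete);
\item[$\OMQ(d,1,\ell)$:] $\T$ has depth $\le d$ and $\q$ is a tree with $\le\ell$ leaves (\NL-complete);
\item[$\OMQ(\infty,1,\ell)$:] $\T$ has any depth and $\q$ is a tree with $\le\ell$ leaves (\LOGCFL-complete).
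\end{description}

The main positive result of Bienvenu et al.~\cite[Theorems~9, 12 and~13]{source} is that these upper bounds can be attained by rewriting into nonrecursive datalog (NDL). It first appeared in~\cite{DL16} and was later extended to linear tuple-generating dependencies~\cite{DL17,stypes}. The proof in~\cite{source} uses three different rewritings. Each of them decomposes the query and reasons about the ontology at the same time, and each is verified by its own induction on partial homomorphisms into the canonical model. The proof also uses a transformation of programs based on Huffman codes, an algorithm for computing tree decompositions~\cite{GLS02}, and the \LOGCFL{} algorithm of~\cite{BKP15} for the third class.

Our aim is to prove this result more simply, by treating the query and the ontology separately. For the query, we need a \emph{plan}, that is, an NDL program equivalent to $\q$ with no ontology. A plan is just a way of bracketing $\q$, so its correctness is immediate. For the ontology, we need small structures that can be attached to the constants in place of the trees of the canonical model. If the depth is bounded, the trees themselves will do. If the number of leaves is bounded, we attach copies of connected subqueries. In both cases, an element of the extended data is a pair of a constant and a label. Moving the label into the predicate name turns any plan into a rewriting.

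This argument needs none of the three tools above, and it works directly over arbitrary data instances. We keep the standing conventions of~\cite{source} that ontologies contain neither $\bot$ nor universal roles. For fixed $d\ge0$, $t\ge1$ and $\ell\ge2$, we obtain the following polynomial-size rewritings (the terms are defined in Section~\ref{sec:prelims}).
\begin{center}
\begin{tabular}{lllll}
class & built in & form & width at most & evaluated in\\\hline
$\OMQ(d,t,\infty)$\rule{0pt}{11pt} & \LNL & logarithmic skinny depth & $6(t+1)$ & \LOGCFL\\
$\OMQ(d,1,\ell)$ & \LNL & linear & $\ell+2$ & \NL\\
$\OMQ(\infty,1,\ell)$ & \LCFL & logarithmic skinny depth & $12$ & \LOGCFL\\
$\OMQ(\infty,1,\ell)$ & \LCFL & linear & $\ell+2$ & \NL
\end{tabular}
\end{center}
The first three rows imply the three theorems of~\cite{source}. The hardness theorems of that paper are separate results, and we do not consider them here.

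The ingredients of the proof have earlier sources. For bounded depth, OMQ \emph{answering} is reduced to CQ evaluation in~\cite{JACM18} by materialising the canonical model, and the fundamental sets of that paper are a precursor of our adequate families. Extending the data in a query-dependent way goes back at least to~\cite{BOSX13}. Our version is close to the query-directed chase of Lutz and Przyby{\l}ko~\cite{LP22}, restricted to the tree witnesses of~\cite{KKZ12}. Duschka and Genesereth~\cite{DG97} eliminate Skolem terms by moving them into predicate names, and the types in~\cite{source} play a similar role. Our first plan uses a separator recursion familiar from treewidth algorithms~\cite{RS86,Reed92,EJT10}. The evaluation of programs through small derivation trees follows~\cite{Ruzzo80,UvG88}. What we contribute is the way these ideas are combined to replace the three constructions by one.

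Section~\ref{sec:prelims} fixes notation and lists the standard facts we use. Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:concl} compares the resulting rewritings with the original ones.

\section{Preliminaries}\label{sec:prelims}

A \emph{role} $\varrho$ is a binary predicate $P$ or its inverse $P^-$, where $P^-(x,y)$ stands for $P(y,x)$. An \emph{ontology} $\T$ is a finite set of universally quantified axioms
\[
\tau(x)\to\tau'(x),\qquad \varrho(x,y)\to\varrho'(x,y),\qquad \varrho(x,x),
\]
where $\tau(x)$ and $\tau'(x)$ have the form $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. This is \OWLQL{} without $\bot$ and universal roles, which are set aside without loss of generality in~\cite[Section~2]{source}. A \emph{data instance} $\A$ is a finite nonempty set of unary and binary ground atoms, and $\ind(\A)$ is its set of constants. We regard $\top(a)$ as true in $\A$ for each $a\in\ind(\A)$.

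We identify a constant-free CQ $\q(\avec{x})$ with its set of atoms. The variables occurring in these atoms form a set $V$ of size $n$. Those in $\avec{x}\subseteq V$ are the \emph{answer variables}, and the others are existentially quantified. Two distinct variables are \emph{adjacent} if they occur in the same atom. All graph notions (connected set, component, tree, leaf, treewidth) refer to this graph. Recall that it has \emph{treewidth} $\le t$ if the nodes of some tree can be assigned \emph{bags} of at most $t+1$ variables so that every vertex and every edge lies in a bag, and the nodes whose bags contain any given vertex form a subtree.

A tuple $\avec{a}$ from $\ind(\A)$ is a \emph{certain answer} to the OMQ $\omq=(\T,\q(\avec{x}))$ over $\A$ if $\T,\A\models\q(\avec{a})$.

\paragraph{Canonical models.}
Let $\twords$ be the set of nonempty words of roles of $\T$ in which every letter $\varrho$ satisfies $\T\not\models\varrho(x,x)$, and every two consecutive letters $\varrho\sigma$ satisfy
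\[
\T\models\varrho(x,y)\to\exists z\,\sigma(y,z)\qquad\text{and}\qquad\T\not\models\varrho(x,y)\to\sigma(y,x).
\]
The ontology has \emph{depth} $\le d$ if all these words have length $\le d$.\footnote{Depth $0$ has a special definition in~\cite{source}, which allows words of length $1$. That case is contained in our case $d=1$.} For a letter $\varrho\in\twords$, the tree $\C_\varrho$ has the empty word $\eps$ as its root. For each word $w\sigma\in\twords$ that begins with $\varrho$ (possibly with $w=\eps$), it contains the atoms
\begin{align*}
A(w\sigma) &\ \text{ if } \T\models\sigma(x,y)\to A(y), & P(w,w\sigma) &\ \text{ if } \T\models\sigma(x,y)\to P(x,y),\\
P(w\sigma,w\sigma) &\ \text{ if } \T\models P(x,x), & P(w\sigma,w) &\ \text{ if } \T\models\sigma(x,y)\to P(y,x).
\end{align*}

More generally, a \emph{family} $\F$ assigns to each letter $\varrho\in\twords$ a set $\F_\varrho$ of atoms with predicates from $\omq$. The arguments of these atoms, together with $\eps$, are the \emph{labels} of $\F$. We write $aw$ for the pair of a constant $a$ and a label $w$, and identify $a\eps$ with $a$. The structure $\A[\F]$ consists of
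\begin{itemize}
\item[--] all atoms over $\ind(\A)$ that follow from $\T$ and $\A$;
\item[--] a copy of $\F_\varrho$, with each label $w$ renamed $aw$, whenever $\T,\A\models\exists y\,\varrho(a,y)$.
\end{itemize}
For the family $\C=(\C_\varrho)$, the structure $\A[\C]$ is the usual \emph{canonical model}.

Fix two fresh variables $u$ and $v$. A \emph{premise} is an atom $\top(u)$, $A(u)$, $P(u,v)$ or $P(v,u)$. A \emph{conclusion} is a formula $A(u)$, $P(u,u)$, $P(u,v)$ or $\exists y\,\varrho(u,y)$. In both cases, the predicates come from $\omq$. For a premise $\beta$ and a conclusion $\psi$, we write $\beta\Rightarrow\psi$ if $\T\models\beta\to\psi$ and the free variables of $\psi$ occur in $\beta$. We use two standard facts about \OWLQL{}; see~\cite{CDLLR07,ACKZ09} and~\cite[Section~2]{JACM18}.
\begin{description}
\item[(F1)] For $\avec{a}$ from $\ind(\A)$, we have $\T,\A\models\q(\avec{a})$ iff $\A[\C]\models\q(\avec{a})$.
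\item[(F2)] An instance of a conclusion over $\ind(\A)$ follows from $\T$ and $\A$ iff it is obtained by applying a single implication $\beta\Rightarrow\psi$ to an atom true in $\A$. The relation $\Rightarrow$ is decidable in \NL.
\end{description}
Up to renaming variables, every entailment in the definitions of $\twords$ and $\C$ has the form $\beta\Rightarrow\psi$.

\paragraph{Datalog.}
A \emph{datalog query} $(\Pi,G(\avec{x}))$ consists of a goal atom $G(\avec{x})$ and a finite set $\Pi$ of clauses $\gamma_0\leftarrow\gamma_1\land\dots\land\gamma_r$ in which every variable of the head $\gamma_0$ occurs in the body. Its size is denoted by $|\Pi|$. Data predicates, $\top$ and $=$ are \emph{EDB predicates} and occur only in bodies. The others are \emph{IDB predicates} and never occur in data, so one that heads no clause is empty. We write $\Pi,\A\models G(\avec{a})$ if $G(\avec{a})$ can be derived from $\A$.

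Draw an edge from each head predicate to each predicate in the body of its clause. If this graph is acyclic, we have an \emph{NDL query}, whose \emph{depth} is the length of the longest path from $G$. An NDL query is an \emph{NDL-rewriting} of $\omq$ if its answers over every data instance are the certain answers to $\omq$. A program is \emph{linear} if no body has more than one IDB atom.

The remaining notions come from~\cite{source}. A query is \emph{ordered} if every IDB predicate has a subsequence of $\avec{x}$, its \emph{parameters}, as the last arguments of all its occurrences, the parameters of $G$ are $\avec{x}$, and each variable from $\avec{x}$ in a clause is a parameter of its head. (The last condition is slightly stricter than in~\cite{source}.) All our queries are ordered. The \emph{width} is the largest number of variables outside $\avec{x}$ in a clause.

A \emph{weight function} $\nu$ maps predicates to natural numbers, is positive on IDB predicates, and gives the head of each clause at least the total weight of its body atoms. The \emph{skinny depth} of an NDL query is
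\[
\sdep(\Pi,G)\ =\ 2\cdot\mathrm{depth}(\Pi,G)+\min\nolimits_\nu\log\nu(G)+\log\mathsf{e}_\Pi,
\]
where $\mathsf{e}_\Pi$ is the largest number of EDB atoms in a clause. A class of OMQs is \emph{skinny-reducible} if an \LCFL-transducer computes, for its members, NDL-rewritings of bounded width with $\sdep(\Pi,G)=O(\log|\Pi|)$. (In~\cite{source}, these need only be correct over data instances that contain all their entailed atoms.)

Here an $\mathsf{L}^{\mathsf{K}}$-\emph{transducer} is a deterministic logspace transducer with an oracle in $\mathsf{K}$, so its output has polynomial size. We use two facts from complexity theory.
\begin{description}
\item[(F3)] \LOGCFL{} is the class of problems decided in polynomial time by nondeterministic logspace machines with an additional unbounded stack~\cite{Sud78}.
\item[(F4)] For $\mathsf{K}\in\{\NL,\LOGCFL\}$, $\mathsf{L}^{\mathsf{K}}$-transducers are closed under composition, and $\mathsf{K}$ is closed under the reductions they compute~\cite{Imm88,Sze88,BCDRT89,GLS02}.
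\end{description}

\section{Optimal NDL-Rewritings}\label{sec:main}

We first explain why programs of the required forms are easy to evaluate, and how plans become rewritings. We then take the three classes in turn.

\subsection{Evaluation in NL and LOGCFL}

\begin{lemma}\label{l:eval}
Fix $k\ge0$. Suppose we are given a possibly recursive datalog query $(\Pi,G(\avec{x}))$ of width $\le k$, a data instance $\A$, a tuple $\avec{a}$, and a number $N$ in unary such that $\nu(G)\le N$ for some weight function $\nu$. Then $\Pi,\A\models G(\avec{a})$ can be decided in \LOGCFL. If $\Pi$ is linear, it can be decided in \NL.
\end{lemma}
\begin{proof}
Substitute $\avec{a}$ for $\avec{x}$ in $\Pi$. As the query is ordered, no derivation of $G(\avec{a})$ is lost. A ground IDB atom is now specified by a position in $\Pi$ and at most $k$ constants. So it takes logarithmic space, and there are polynomially many such atoms.

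A smallest derivation tree of $G(\avec{a})$ repeats no atom along a branch, and so has polynomial height. The total weight of a level does not increase as we go down, so each level has at most $N$ IDB atoms. Hence the tree has polynomial size.

Our machine starts with $G(\avec{a})$ on its stack. It repeatedly pops an atom, guesses a ground clause with this head, checks the EDB atoms of the body and pushes the IDB atoms. It accepts if the stack becomes empty within the polynomial bound. Now apply (F3). If $\Pi$ is linear, we can take $N=1$, and the stack never holds more than one atom.
\end{proof}

If $\sdep(\Pi,G)\le c\log|\Pi|$, we can take $N=|\Pi|^c$. This gives the last column of the table in the introduction. By (F4), construction and evaluation together stay within \NL{} in the second row and within \LOGCFL{} in the others.

\subsection{From plans to rewritings}\label{sec:compile}

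A finite family $\F$ is \emph{adequate} for $\omq=(\T,\q(\avec{x}))$ if, for all $\A$ and all $\avec{a}$ from $\ind(\A)$,
\[
\T,\A\models\q(\avec{a})\qquad\text{iff}\qquad\A[\F]\models\q(\avec{a}).
\]

\begin{lemma}\label{l:depth}
For fixed $d$, an \LNL-transducer computes an adequate family for every OMQ whose ontology has depth $\le d$.
\end{lemma}
\begin{proof}
The family $\C$ is finite, and adequate by (F1). To print it, run through the words of length $\le d$ and test the entailments using (F2).
\end{proof}

A \emph{plan} for $\q(\avec{x})$ is an NDL query $(\Pi,G(\avec{x}))$ whose EDB predicates occur in $\q$ and which has the same answers as $\q$ over every data instance. It is a \emph{chain} if each body consists of one EDB atom and at most one IDB atom.

Given a plan and a finite family $\F$, take a fresh IDB predicate $Q^{\avec{w}}$ for each predicate $Q$ of $\Pi$ or $\omq$ and each tuple $\avec{w}$ of labels, one label per argument. It has the arity of $Q$, and the parameters of $Q$ if there are any. The program $\Pi^\F$ consists of the following clauses:
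\begin{itemize}
\item[(a)] every clause of $\Pi$ with each atom $Q(\avec{z})$ replaced by $Q^{\lambda(\avec{z})}(\avec{z})$, for every map $\lambda$ from the variables of the clause to labels that sends the answer variables to $\eps$;
\item[(b)] $R^{\eps,\dots,\eps}(\avec{z})\leftarrow\beta$, whenever $\beta\Rightarrow R(\avec{z})$;
\item[(c)] $R^{\avec{w}}(u,\dots,u)\leftarrow\beta$, whenever $R(\avec{w})\in\F_\varrho$ and $\beta\Rightarrow\exists y\,\varrho(u,y)$.
\end{itemize}
Its goal is $G^{\eps,\dots,\eps}(\avec{x})$, which we abbreviate to $G^{\avec{\eps}}(\avec{x})$.

\begin{lemma}\label{l:compile}
Fix $k\ge2$. Let $\F$ be adequate for $\omq=(\T,\q(\avec{x}))$, and let $(\Pi,G(\avec{x}))$ be a plan for $\q$ of width $\le k$. Then $(\Pi^\F,G^{\avec{\eps}}(\avec{x}))$ is an NDL-rewriting of $\omq$ of width $\le k$. If the plan is a chain, then $\omq$ also has a linear NDL-rewriting of width $\le k+1$. Both are computed from $\omq$, $\F$ and $\Pi$ by \LNL-transducers.
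\end{lemma}
\begin{proof}
Read a ground atom $Q^{w_1,\dots,w_r}(b_1,\dots,b_r)$ as $Q(b_1w_1,\dots,b_rw_r)$. By (F2), clauses (b) and (c) then derive from $\A$ exactly the atoms of $\A[\F]$ with predicates from $\omq$. The ground instances of clauses (a) become exactly those ground instances of $\Pi$, over pairs $bw$, that send the answer variables to $\ind(\A)$. Since $\Pi$ is ordered, a derivation of $G(\avec{a})$ from $\A[\F]$ uses no other instances. Therefore
\[
\Pi^\F,\A\models G^{\avec{\eps}}(\avec{a})\quad\text{iff}\quad\Pi,\A[\F]\models G(\avec{a})\quad\text{iff}\quad\A[\F]\models\q(\avec{a})\quad\text{iff}\quad\T,\A\models\q(\avec{a}).
\]
A map $\lambda$ is given by at most $k$ pointers into $\F$. So $\Pi^\F$ can be printed in logarithmic space with an oracle for $\Rightarrow$.

If the plan is a chain, each clause (a) has just one atom $R^{\avec{w}}(\avec{z})$ with $R$ from $\q$. Unfold this atom in all possible ways using (b) and (c), and then discard (b) and (c). Unfolding replaces the atom by $\beta$, with the variables of the head of (b) or (c) renamed to $\avec{z}$. If the atom is $R^{\avec{w}}(z,z')$ and the head is $R^{\avec{w}}(u,u)$, we rename $u$ to $z$ and add the equality $z=z'$. This takes logarithmic space and gives an equivalent linear query. The only variable a clause can gain is $v$.
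\end{proof}

It remains to find two plans and one more adequate family.

\subsection{LOGCFL rewritings for $\OMQ(d,t,\infty)$}\label{sec:log}

\begin{theorem}\label{t:log}
Fix $t\ge1$. Given an OMQ whose CQ has treewidth $\le t$ and an adequate family for it, an \LNL-transducer computes an NDL-rewriting $(\Pi,G(\avec{x}))$ of width $\le6(t+1)$ with $\sdep(\Pi,G)\le8\log|\Pi|$. Hence, by Lemma~\ref{l:depth}, $\OMQ(d,t,\infty)$ is skinny-reducible for every fixed $d$, even by an \LNL-transducer.
\end{theorem}

For $S\subseteq V$, let $\q_S$ be the set of atoms of $\q$ that have a variable in $S$. The \emph{boundary} $\partial S$ is the set of variables of $\q_S$ outside $S$. For $Z\subseteq S$, let $\q_{S,Z}$ be the set of atoms of $\q_S$ whose variables all lie in $Z\cup\partial S$. If $S_1,\dots,S_r$ are the components of $S\setminus Z$, then no atom meets two of them, and so
\begin{equation}\label{eq:split}
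\q_S=\q_{S,Z}\uplus\q_{S_1}\uplus\dots\uplus\q_{S_r}\qquad\text{and}\qquad\partial S_i\subseteq Z\cup\partial S.
\end{equation}

Connected sets are taken to be nonempty. A connected set $S$ is a component of $V\setminus\partial S$, so we can \emph{name} it by $\partial S$ and its first variable. If $|\partial S|$ is bounded by a constant, the name takes logarithmic space. With a reachability oracle, a logspace machine can then recognise names, list the elements of a named set, and find the components of $S\setminus Z$ and their boundaries for any $Z$ of bounded size.

We need the classical separator property, and include its proof.

\begin{lemma}[\cite{RS86}]\label{l:sep}
If $\q$ has treewidth $\le t$, then for every $U\subseteq V$ there is $Z_U\subseteq V$ with $|Z_U|\le t+1$ such that each component of $V\setminus Z_U$ contains at most $|U|/2$ elements of $U$.
\end{lemma}
\begin{proof}
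Assume $U\ne\emptyset$. Root the tree of bags, and let $V_s$ be the union of the bags at and below the node $s$. Take a lowest $s$ with $|V_s\cap U|>|U|/2$, and let $Z_U$ be its bag. The nodes whose bags meet a given component of $V\setminus Z_U$ form a subtree that avoids $s$. So the component is either disjoint from $V_s$ or contained in $V_{s'}$ for a child $s'$ of $s$. In both cases, it contains at most half of $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}]
Call $S$ a \emph{piece} if $S=V$, or if $S$ is connected and $|\partial S|\le4(t+1)$. We claim that every piece $S$ has a subset $Z$ with $|Z|\le2(t+1)$ such that all components of $S\setminus Z$ are pieces of size $\le|S|/2$.

Indeed, let $Z=(Z_S\cup Z_{\partial S})\cap S$, and let $S'$ be a component of $S\setminus Z$. It lies in one component of $V\setminus Z_S$, so $|S'|\le|S|/2$. A variable of $\partial S'$ outside $Z_S\cup Z_{\partial S}$ belongs to $\partial S$ by~\eqref{eq:split}, and lies in the component of $V\setminus Z_{\partial S}$ that contains $S'$. Thus $|\partial S'|\le2(t+1)+|\partial S|/2\le4(t+1)$, which proves the claim.

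For each piece $S$, the transducer finds a set $Z$ with the claimed properties by exhaustive search and prints the clause
\[
G_S(\partial S\setminus\avec{x},\ \avec{x}_S)\ \leftarrow\ \q_{S,Z}\ \land\ \bigwedge_{i=1}^{r}G_{S_i}(\partial S_i\setminus\avec{x},\ \avec{x}_{S_i}).
\]
Here $S_1,\dots,S_r$ are the components of $S\setminus Z$, the parameters $\avec{x}_S$ are the answer variables of $\q$ that occur in $\q_S$, and sets of variables are listed in a fixed order. By~\eqref{eq:split} and induction on $|S|$, the predicate $G_S$ defines $\q_S$ with the variables in $S\setminus\avec{x}$ existentially quantified. So these clauses form a plan $(\Pi_0,G_V(\avec{x}))$ for $\q$. The non-answer variables of a clause lie in $Z\cup\partial S$, so the width is at most $6(t+1)$.

Let $\Pi=\Pi_0^\F$ be the rewriting given by Lemma~\ref{l:compile}. Pieces halve at each step, so $\Pi_0$ has depth at most $\log n+1$, and $\Pi$ has depth at most $\log n+2$. Give $G_S^{\avec{w}}$ the weight $|\q_S|$, the number of atoms in $\q_S$. Give the other IDB predicates weight $1$ and the EDB predicates weight $0$. By~\eqref{eq:split}, this is a weight function. Every atom of $\q$ has a labelled copy in $\Pi$, so $n$, $|\q|$ and $\mathsf{e}_\Pi$ are all at most $|\Pi|$. Therefore
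\[
\sdep(\Pi,G_V^{\avec{\eps}})\ \le\ 2(\log n+2)+\log|\q|+\log\mathsf{e}_\Pi\ \le\ 8\log|\Pi|.\qedhere
\]
\end{proof}

\subsection{NL rewritings for $\OMQ(d,1,\ell)$}

\begin{theorem}\label{t:lin}
Fix $\ell\ge2$. Given an OMQ whose CQ is a tree with $\le\ell$ leaves and an adequate family for it, an \LNL-transducer computes a linear NDL-rewriting of width $\le\ell+2\le2\ell$. Hence, by Lemma~\ref{l:depth}, an \LNL-transducer computes such rewritings for $\OMQ(d,1,\ell)$, for every fixed $d$.
\end{theorem}

The edges that leave a connected set in a tree lead to disjoint subtrees, each containing a leaf. So, in a tree with $\le\ell$ leaves,
\begin{equation}\label{eq:leaves}
\text{at most $\ell$ edges leave any connected set.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lin}]
List the variables as $z_1,\dots,z_n$ in order of distance from $z_1$, so that every nonempty initial segment is connected. List the atoms as $\alpha_1,\dots,\alpha_m$ in order of the largest index of their variables. Let $\avec{x}_i$ be the answer variables in $\alpha_1,\dots,\alpha_i$, and let $\avec{y}_i$ be those other variables of these atoms that also occur in $\alpha_{i+1},\dots,\alpha_m$. An \LNL-transducer can print the clauses
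\[
G_1(\avec{y}_1,\avec{x}_1)\leftarrow\alpha_1,\qquad\quad
G_i(\avec{y}_i,\avec{x}_i)\leftarrow G_{i-1}(\avec{y}_{i-1},\avec{x}_{i-1})\land\alpha_i\quad(1<i\le m).
\]
A variable is projected out only after its last occurrence, so this is a chain plan for $\q$ with goal $G_m(\avec{x})$.

Let $z_j$ be the variable of $\alpha_i$ with the largest index. Any other non-answer variable of the $i$th clause occurs both in $\alpha_1,\dots,\alpha_i$ and in $\alpha_i,\dots,\alpha_m$. So it belongs to $\{z_1,\dots,z_{j-1}\}$ and has a neighbour outside this set. By~\eqref{eq:leaves}, the plan has width at most $\ell+1$. Now apply Lemma~\ref{l:compile}.
\end{proof}

\subsection{LOGCFL rewritings for $\OMQ(\infty,1,\ell)$}

\begin{theorem}\label{t:leaves}
For every fixed $\ell\ge2$, the class $\OMQ(\infty,1,\ell)$ is skinny-reducible, with rewritings of width $\le12$. Its OMQs also have linear NDL-rewritings of width $\le\ell+2$ computable by an \LCFL-transducer.
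\end{theorem}

By Theorem~\ref{t:log} with $t=1$ and Theorem~\ref{t:lin}, it suffices to compute an adequate family by an \LCFL-transducer. The trees $\C_\varrho$ may now be infinite, so we replace them by the subqueries that can be mapped into them.

Following~\cite{KKZ12}, call $(S,\varrho)$ a \emph{tree witness} if $S$ is a connected set without answer variables and some homomorphism $\q_S\to\C_\varrho$ sends exactly the variables of $\partial S$ to $\eps$. For each tree witness $(S,\varrho)$, take a copy of $\q_S$ in which every $z\in S$ is replaced by the label $(S,\varrho,z)$ and every variable of $\partial S$ by $\eps$. For each $\varrho$, let $\F_\varrho$ be the union of these copies.

We use the following observation twice. A \emph{branch} of $\A[\C]$, with \emph{root} $a$, is the set of its elements $a\varrho w$ for fixed $a$ and $\varrho$. A branch of $\C_\varrho$, with root $\varrho$, is the set of its words $\varrho\sigma w$ for a fixed $\sigma$. The atoms that meet a branch form a copy of $\C_\varrho$ or of $\C_\sigma$, respectively, with the root in place of $\eps$. No atom meets two branches. Hence:
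\begin{itemize}
\item[$(*)$] if $S$ is connected and a homomorphism defined on $\q_S$ sends all of $S$ into branches, then it sends $S$ into a single branch and $\q_S$ into the corresponding copy.
\end{itemize}

\begin{lemma}\label{l:adequate}
The family $\F$ is adequate for $\omq$.
\end{lemma}
\begin{proof}
The homomorphisms in the definition of tree witnesses combine into a homomorphism $\A[\F]\to\A[\C]$ that fixes $\ind(\A)$. So $\A[\F]\models\q(\avec{a})$ implies $\A[\C]\models\q(\avec{a})$.

Conversely, let $h\colon\q\to\A[\C]$ be a homomorphism with $h(\avec{x})=\avec{a}$. Let $S$ be a component of the set of variables that $h$ sends outside $\ind(\A)$, so that $h(\partial S)\subseteq\ind(\A)$. By $(*)$, $h$ maps $\q_S$ into the copy of some $\C_\varrho$ at a constant $b$, and so maps all of $\partial S$ to $b$. Thus $(S,\varrho)$ is a tree witness, and $\A[\F]$ has a copy of $\F_\varrho$ at $b$. Redefine $h(z)$ as $b\,(S,\varrho,z)$ for $z\in S$, and do this for every component $S$. Each atom of $\q$ either lies in exactly one of the $\q_S$ or is mapped to an entailed atom over $\ind(\A)$. So the new map is a homomorphism $\q\to\A[\F]$. It remains to apply (F1).
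\end{proof}

The next lemma can be derived from~\cite{BKP15}. We prove it directly from Lemma~\ref{l:eval}.

\begin{lemma}\label{l:tw}
For fixed $\ell$, the tree witnesses of OMQs in $\OMQ(\infty,1,\ell)$ can be recognised in \LOGCFL.
\end{lemma}
\begin{proof}
Take a nullary predicate $[S,\varrho,\lambda]$ for each connected set $S$, letter $\varrho\in\twords$ and map $\lambda\colon\partial S\to\{\eps,\varrho\}$. Call it \emph{true} if $\lambda$ extends to a homomorphism $h\colon\q_S\to\C_\varrho$ with $\eps\notin h(S)$. Write $\bar w$ for the constant map on $\partial S$ with value $w$; it is empty if $\partial S=\emptyset$. Then $(S,\varrho)$ is a tree witness iff $S$ has no answer variables and $[S,\varrho,\bar\eps]$ is true.

Let $\Delta$ be the program with the clauses
\begin{align}
[S,\varrho,\lambda]\ &\leftarrow\ \bigwedge_{i=1}^{r}\,[S_i,\varrho,\lambda'|_{\partial S_i}],\label{eq:place}\\
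[S,\varrho,\bar\varrho]\ &\leftarrow\ [S,\sigma,\bar\eps].\label{eq:descend}
\end{align}
Clause~\eqref{eq:place} is included for each $z\in S$ such that $\lambda'=\lambda\cup\{z\mapsto\varrho\}$ maps $\q_{S,\{z\}}$ into $\C_\varrho$. In it, $S_1,\dots,S_r$ are the components of $S\setminus\{z\}$, and $r$ may be $0$. Clause~\eqref{eq:descend} is included whenever $\varrho\sigma\in\twords$.

Clause~\eqref{eq:place} preserves truth by~\eqref{eq:split}, and clause~\eqref{eq:descend} does so because $w\mapsto\varrho w$ embeds $\C_\sigma$ in $\C_\varrho$. Conversely, suppose $h$ shows that $[S,\varrho,\lambda]$ is true. We derive this predicate by induction on the total length of the words $h(z)$, for $z\in S$.
\begin{itemize}
\item[--] If $h(z)=\varrho$ for some $z\in S$, use~\eqref{eq:place} and the restrictions of $h$ to the $\q_{S_i}$.
\item[--] Otherwise, by $(*)$, $h$ maps $\q_S$ into the copy of some $\C_\sigma$ rooted at $\varrho$. This copy does not contain the element $\eps$ of $\C_\varrho$, so $\lambda=\bar\varrho$. Use~\eqref{eq:descend} and delete the first letter of every value of $h$.
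\end{itemize}
Thus $\Delta$ derives exactly the true predicates.

By~\eqref{eq:leaves}, we always have $|\partial S|\le\ell$. So the predicates have names of logarithmic length, and an \LNL-transducer prints $\Delta$. This program has width $0$, and $\nu([S,\varrho,\lambda])=|S|$ is a weight function for it. Apply Lemma~\ref{l:eval}, with $N=n$ and any data instance, and then (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:leaves}]
Run through the letters $\varrho$ and the names of the connected sets $S$, which take logarithmic space by~\eqref{eq:leaves}. Test each pair by Lemma~\ref{l:tw}, and print the copy of $\q_S$ if it is a tree witness. This \LCFL-transducer computes $\F$, which is adequate by Lemma~\ref{l:adequate}. Compose it with the transducers of Theorems~\ref{t:log} and~\ref{t:lin}.
\end{proof}

\begin{example}\em
Let $\q(x)=\exists yz\,(P(x,y)\land P(y,z))$, and let $\T$ consist of $A(x)\to\exists y\,P(x,y)$ and $\exists y\,P(y,x)\to A(x)$. Then $\C_P$ is an infinite path. The tree witnesses are $(\{z\},P)$ and $(\{y,z\},P)$. Numbering the labels, we get $\F_P=\{P(\eps,1),\,P(\eps,2),\,P(2,3)\}$. For the one-clause plan $G(x)\leftarrow P(x,y)\land P(y,z)$, the rewriting contains, among others, the clauses
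\[
G^{\eps}(x)\leftarrow P^{\eps,2}(x,y)\land P^{2,3}(y,z),\qquad P^{\eps,2}(u,u)\leftarrow A(u),\qquad P^{2,3}(u,u)\leftarrow A(u).
\]
They derive the certain answer $a$ from the data instance $\{A(a)\}$.
\end{example}

\section{Conclusions}\label{sec:concl}

The three rewriting theorems of~\cite{source} follow by combining two plans with two adequate families in Lemma~\ref{l:compile}. The plan determines the form and width of the rewriting, and so the complexity of evaluating it. The family determines which oracle is needed to build it. For $\OMQ(\infty,1,\ell)$, this confines the \LOGCFL{} computation to the search for tree witnesses, which does not depend on the data. The linear rewriting is then evaluated in \NL. This is a uniform counterpart of the connection between bounded-leaf OMQs and nondeterministic branching programs found in~\cite{BKP15,JACM18}.

We have not tried to optimise constants. Skinny-reducibility asks only for bounded width, but the constructions in~\cite{source} have widths $3(t+1)$ and $\ell+1$ where ours have $6(t+1)$ and $12$. Our programs can also contain many clauses that never fire, and we make no claim about their performance in practice.

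\end{document}
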